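\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,array,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\title{Shuffle or Overfit:\\ How Much Randomness a Mini-Batch Schedule Needs to Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

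\begin{abstract}
We determine, up to logarithmic factors, how random a batch schedule must be for noisy mini-batch gradient descent to generalize on bounded, Lipschitz and smooth nonconvex losses. Among schedules that use all examples equally often there is an explicit critical entropy. Above it, the minimax generalization error of the final iterate is that of random reshuffling, which we prove to be optimal. Below it, \emph{every} schedule overfits completely: on some problem it ends with almost zero training loss and almost maximal test loss, while random reshuffling ends with both almost zero. Random schedules can therefore be far better than all deterministic ones with the same batch size, step-size and noise. For instance, with $n$ examples, batch size one and a suitable step-size and noise level, reshuffling generalizes for $o(n)$ epochs, whereas every deterministic schedule overfits after $O(\log^5 n)$ epochs.
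\end{abstract}
\noindent\textbf{Keywords:} Generalization Error, Minimax Bounds, Batch Schedules, Langevin Dynamics

\section{Introduction}
Training data are routinely reshuffled before every epoch. Does this randomness help generalization? Nikolakakis, Karbasi and Kalogerias~\cite{nkk} posed the question as a minimax problem over data-independent batch schedules. Extending the bounds of~\cite{hrs}, they proved that all schedules have the same worst-case rate on their smooth convex and strongly-convex classes. They concluded that randomization brings no advantage in the settings they study, and noted that their bounds also cover stochastic gradient Langevin dynamics (SGLD)~\cite{wt}.

We show that for noisy gradient methods on nonconvex losses randomization is necessary, and we find the amount required. Consider $T$ steps with batch size $m$, step-size $\eta$ and Gaussian noise of standard deviation $\sigma$, on an $L$-Lipschitz and $\beta$-smooth loss. The answer is expressed through
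\begin{equation}\label{eq:params}
\cI\triangleq\frac{\eta^2L^2T}{\sigma^2},\qquad
k_*\triangleq\max\Big\{1,\frac1{\eta\beta},\frac{\sigma^2}{\eta^2L^2}\Big\},\qquad
H_*\triangleq\frac{\cI}{mk_*},\qquad \Lambda\triangleq\log(nT).
\end{equation}
Here $\cI$ is the total signal-to-noise ratio of the run, $k_*$ is the time resolution at which the iterate can remember its past, and $H_*$ is the critical entropy. Errors are measured relative to the range of the loss. Our results are collected in Table~\ref{tab} and Theorem~\ref{thm:main}.
\begin{itemize}
\item We prove that every schedule with entropy $h$ overfits completely when $h+n$ is below $H_*$ by a polylogarithmic factor. This covers all deterministic schedules and single shuffling. The bound concerns the test loss of the final iterate on i.i.d.\ data, in polynomial dimension, with the same loss used for training and evaluation.
\item We construct schedules with entropy at most $H_*\log n$ and error $O(\sqrt{\cI}/n)$. No randomness is needed when $H_*\le n$. A matching lower bound shows that no amount of randomness improves this rate.
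\item We deduce an exponential-type gap in the number of epochs that can be run safely: polylogarithmic in $n$ for deterministic schedules, and of order $n/m$ for reshuffling (Corollary~\ref{cor}). To our knowledge, this is the first separation in generalization between a random schedule and all deterministic schedules with the same batch size.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
Schedule & Upper Bound & Lower Bound\\ \hline\hline
Any & $O(\sqrt{\cI/n})$~\cite{pjl} & $\Omega(\sqrt{\cI}/n)$\\ \hline
Random reshuffling & $O(\sqrt{\cI}/n)$ & $\Omega(\sqrt{\cI}/n)$\\ \hline
Best with entropy at most $H_*\log n$ & $O(\sqrt{\cI}/n)$ & $\Omega(\sqrt{\cI}/n)$\\ \hline
Best deterministic, if $H_*\le n$ & $O(\sqrt{\cI}/n)$ & $\Omega(\sqrt{\cI}/n)$\\ \hline
Any with entropy $h$, if $h+n\Lambda\le cH_*/\Lambda^4$ & $1$ & $0.99$\\ \hline
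\end{tabular}
\caption{Worst-case relative generalization error of balanced schedules, for $\cI\le n^2$.}\label{tab}
\end{table}

\subsection{Comparison with Prior Works}
\subsubsection{Stochastic versus Deterministic Training}
Experiments~\cite{geiping} and theory~\cite{nkk} have both suggested that training need not be stochastic. Our results do not conflict with the theorems of~\cite{nkk}, whose optimality statements concern convex losses, or unbounded nonconvex losses with step-sizes of order $1/t$. The separation of SGD from full-batch GD in~\cite{akl} compares different batch sizes, and one pass over i.i.d.\ data is itself a deterministic schedule. The overfitting of multi-pass SGD on nonsmooth convex losses~\cite{vkl} affects fixed and reshuffled orders alike.

\subsubsection{Generalization Bounds for Noisy Gradient Methods}
Two rates are known for SGLD. The information-theoretic bound of Pensia, Jog and Loh~\cite{pjl} is $O(\sqrt{\cI/n})$ and holds for any data-independent schedule; see~\cite{lampert} for max-information bounds with fixed batches. The bounds of Mou et al.~\cite{mou} and Li, Luo and Qiao~\cite{llq} are $O(\sqrt{\cI}/n)$ and assume independently sampled or full batches. The first rate is usually regarded as loose. We show that for $m=1$ and $k_*=1$ it becomes vacuous, up to logarithms, exactly when every deterministic schedule fails. Our use of the Hellinger distance follows~\cite{mou}.

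\subsubsection{Batch Sampling in Differential Privacy}
The batch sampler is known to affect the privacy of noisy SGD when all iterates are released and the data-set is worst-case~\cite{chua1,chua2}. Annamalai~\cite{annamalai} makes the final iterate leak as much as the whole trajectory, using a discontinuous gradient and very large batches. Such results do not bound the generalization error from below, because privacy is sufficient but not necessary for generalization. An analysis of the whole trajectory also misses the factor $k_*$ in $H_*$, which can be arbitrarily large.

We borrow several tools. Lemma~\ref{lem:shuffle} uses the swapping argument of~\cite{erlingsson}. The smooth case of Lemma~\ref{lem:smooth} is a standard shifted coupling~\cite{atw,fmtt,chien}, and the Lipschitz case uses Duhamel's formula. Repeating batches is known as data echoing~\cite{choi}. Our main lower bound uses random coding~\cite{shannon} and the idea of storing training history in the iterate~\cite{annamalai,ssk}. The new difficulty is to preserve that history with a smooth loss whose steps may be much smaller than the noise.

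\subsection{Preliminaries}
Let $S=(z_1,\dots,z_n)$ and $z'$ be i.i.d.\ samples from $\cD$, and let $S^{(i)}$ be $S$ with $z_i$ replaced by $z'$. The population and empirical risks are $R(w)\triangleq\E f(w,z')$ and $R_S(w)\triangleq\frac1n\sum_i f(w,z_i)$. The generalization error of an algorithm $A$ is $\gen\triangleq\E[R(A(S))-R_S(A(S))]$. Logarithms are natural and $H(\cdot)$ is Shannon entropy. The letters $c,C$ denote positive constants that may change between occurrences and are absolute unless stated otherwise.

\begin{definition}[Bounded, Lipschitz and Smooth Class]
The class $\mathcal{NC}^{L,M}_\beta$ consists of the problems $(f,\cD)$, in any dimension $d$, for which every $f(\cdot,z):\mathbb R^d\to[0,M]$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient.
\end{definition}

\subsection{Noisy Gradient Descent with Arbitrary Batch Schedules}
Fix a number of epochs $K$ and let $T=Kn/m$. A schedule is a possibly random sequence $\cR=(J_1,\dots,J_T)$ of $m$-element subsets of $[n]$, independent of the data and the noise. The algorithm $A_\cR$ starts from $w_1=0$, runs
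\begin{equation}\label{eq:alg}
w_{t+1}=w_t-\frac{\eta}{m}\sum_{i\in J_t}\nabla f(w_t,z_i)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\ \text{i.i.d.},
\end{equation}
and returns $w_{T+1}$.

\begin{definition}[Class of Schedules]
A schedule is \emph{balanced} if every index belongs to exactly $K$ batches. The class $\mathcal A(h)$ consists of the balanced schedules with $H(\cR)\le h$.
\end{definition}
Balance excludes schedules that obtain a small gap by ignoring most of the data. The incremental method, which repeats one fixed order, lies in $\mathcal A(0)$. Single shuffling lies in $\mathcal A(n\log n)$. Random reshuffling ($\RR$), which draws a new uniform order for every epoch, is also balanced.

\begin{assumption}\label{ass}
We have $\mu\triangleq \eta L/(m\sigma)\le1$ and $L\le\beta\sigma\sqrt T$, and $n/m\ge4$ is a power of two.
\end{assumption}
This assumption is in force throughout. Its first part says that the noise is at least the contribution of one example to one step. The second says that the accumulated noise is at least $L/\beta$, and is used only for lower bounds. The power of two avoids rounding. Note that $\cI=mnK\mu^2$.

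\subsection{On-Average Stability in Total Variation}
Exchanging $z_i$ and $z'$ gives
\begin{equation}\label{eq:stab}
\gen=\frac1n\sum_{i=1}^n\E\big[f(A_\cR(S),z')-f(A_\cR(S^{(i)}),z')\big],\qquad
|\gen|\le\frac Mn\sum_{i=1}^n\E\,\TV\big(A_\cR(S),A_\cR(S^{(i)})\big),
\end{equation}
where the total variation is over the schedule and the noise, with the data fixed. For densities write $d_H^2(p,q)\triangleq\int(\sqrt p-\sqrt q)^2$ and $\chi^2(p\|q)\triangleq\int p^2/q-1$. We use three standard facts; the last two follow by integrating out one transition at a time.
\begin{itemize}
\item[(F1)] $\TV\le d_H\le\sqrt{\chi^2}$, and none of them increases under marginalization. Moreover $d_H$ is a metric and $d_H^2$ is jointly convex.
\item[(F2)] For two Markov chains with the same start, $d_H^2$ is at most the sum, and $1+\chi^2$ at most the product, of the corresponding worst-case values for the single transitions.
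\item[(F3)] Suppose two such chains make $k$ Gaussian transitions with covariance $I$, whose means differ by at most $a$ at every state. Then the laws $p,q$ of their endpoints satisfy $\int p^\kappa q^{1-\kappa}\le e^{\kappa(\kappa-1)ka^2/2}$ for $\kappa\ge1$.
\end{itemize}

\subsection{Minimax Generalization under an Entropy Budget}
Define the worst-case and the minimax relative errors
\[
\cG(\cR)\triangleq\sup_{M>0}\ \sup_{(f,\cD)\in\mathcal{NC}^{L,M}_\beta}\frac{|\gen(f,\cD,A_\cR)|}{M},\qquad
\cG^*(h)\triangleq\inf_{\cR\in\mathcal A(h)}\cG(\cR).
\]
Both lie in $[0,1]$. Our main result follows.

\begin{theorem}[The Critical Entropy]\label{thm:main}
For every $h\ge0$ the following hold.
\begin{itemize}
\item[(i)] If $H_*\le n$ or $h\ge H_*\log n$, then $\cG^*(h)=\Theta(\min\{1,\sqrt{\cI}/n\})$.
\item[(ii)] If $h+n\Lambda\le cH_*/\Lambda^4$, then $\cG^*(h)\ge0.99$. The factor $\Lambda^4$ can be dropped if both $m$ and $(\eta L/\sigma)^2$ are at least $\Lambda^4$.
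\item[(iii)] For each $\gamma\in(0,1)$ there is $C_\gamma$ such that, if $\sqrt{\cI}\le n^{1-\gamma}$ and $h+n\log n\ge C_\gamma H_*$, then $\cG^*(h)\le Cn^{-\gamma/2}$.
\end{itemize}
\end{theorem}
Suppose that $T$ is polynomial in $n$, that $\sqrt{\cI}\le n^{1-\gamma}$, and that the factor $\Lambda^4$ can be dropped. Then (ii) and (iii) locate the transition from complete overfitting to vanishing error at $h+n\log n=\Theta(H_*)$, with no logarithmic gap.

Replacing $w$ by $w/\sigma$ and $f$ by $\eta\sigma^{-2}f(\sigma\,\cdot,z)$ turns $(\eta,\sigma,L,\beta)$ into $(1,1,\eta L/\sigma,\eta\beta)$. This preserves $\cG$, $\mu$, the quantities in~\eqref{eq:params} and Assumption~\ref{ass}. \emph{In Section~\ref{sec:lemmas} and in all proofs we therefore take $\eta=\sigma=1$.}

\section{Two Properties of Noisy Updates}\label{sec:lemmas}
The first property explains $k_*$. For about $k_*$ steps the loss cannot amplify a perturbation appreciably, so the noise of all these steps helps to hide it.

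\begin{lemma}[Smoothing]\label{lem:smooth}
There is an absolute $c_0\in(0,1]$ with the following property. Let $1\le k\le\max\{1,c_0k_*\}$, and let $b_2,\dots,b_k$ be $\beta$-Lipschitz vector fields with norm at most $L$. Let $p_v$ be the density of $X_{k+1}$, where
\[
X_2=x+v+\xi_1,\qquad X_{t+1}=X_t+b_t(X_t)+\xi_t\quad(2\le t\le k).
\]
Then $\chi^2(p_v\|p_0)\le C\|v\|^2/k$ whenever $\|v\|\le2$.
\end{lemma}
The proof is in Appendix~\ref{app:smooth}. The second property measures what one shuffle hides.

\begin{lemma}[One Shuffle]\label{lem:shuffle}
For $j\in[B]$ let $q_j(\cdot\,|\,w,z)$ be positive transition densities with $\chi^2(q_j(\cdot\,|\,w,z)\,\|\,q_j(\cdot\,|\,w,z'))\le a_j$ for all $w,z,z'$. Put $B$ examples in uniformly random order. Starting from a fixed $V_0$, draw $V_j$ from $q_j$ given $V_{j-1}$ and the example in position $j$. Replacing one example changes the law of $(V_1,\dots,V_B)$ by
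\[
d_H^2\le\frac{16(1+a_1)}{B^2}\sum_{j=1}^Ba_j .
\]
\end{lemma}
\paragraph{Proof of Lemma~\ref{lem:shuffle}}
Suppose $z$ is replaced by $z'$. Generate the order by putting this example first, ordering the others uniformly, and swapping position $1$ with a uniform position in $[B]$. By convexity we may fix the order $y_2,\dots,y_B$ of the others before the swap. Let $P_z,P_{z'}$ be the resulting laws, and set $y_1\triangleq z'$.

Abbreviate $q_j(y)\triangleq q_j(V_j\,|\,V_{j-1},y)$ and $\bar q\triangleq\frac1B\sum_jq_1(y_j)$. Let $\bar P$ have density $\bar q\prod_{j\ge2}q_j(y_j)$. Then
\[
\frac{dP_z}{d\bar P}-1=\frac1B\bigg[\frac{q_1(z)-q_1(y_1)}{\bar q}+\sum_{j=2}^B\frac{q_1(y_j)}{\bar q}\Big(\frac{q_j(z)}{q_j(y_j)}-1\Big)\bigg].
\]
Under $\bar P$ the $B$ terms in brackets are martingale differences. Convexity of $1/x$ gives $\int q_1(y)^2/\bar q\le1+a_1$ for every $y$. Hence the first term has second moment at most $4a_1$, and the $j$th at most $(1+a_1)a_j$. It follows that $\chi^2(P_z\|\bar P)\le4(1+a_1)B^{-2}\sum_ja_j$. The same bound holds for $P_{z'}$, and (F1) completes the proof.\qedwhite

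\section{Schedules with High Entropy}
The following schedules use Lemma~\ref{lem:smooth} to shuffle as rarely as possible.

\begin{definition}[Echoed Reshuffling]
Let $k$ divide $n/m$, let $B\triangleq n/(mk)$ and let $\nu\in[K]$. Arrange $[n]$ in an array with $B$ rows and $mk$ columns, and read each row as $k$ consecutive batches. The schedule $\cR_{k,\nu}$ has $p\triangleq\lceil K/\nu\rceil$ phases. A phase visits the rows in order and reads each row $\nu$ times before moving on ($K-(p-1)\nu$ times in the last phase). Between phases every column is permuted uniformly and independently.
\end{definition}
This schedule is balanced, and
\begin{equation}\label{eq:entropy}
H(\cR_{k,\nu})\le(p-1)\,mk\log(B!)\le(p-1)\,n\log n .
\end{equation}
It is deterministic if $\nu=K$ or $B=1$.

\begin{theorem}[Generalization Error Upper Bound]\label{thm:upper}
Let $k$ divide $n/m$, with $k\le\max\{1,c_0k_*\}$, and let $\theta\triangleq\nu\mu^2/k$. Then
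\[
\cG(\cR_{k,\nu})\le Ce^{C\theta}\,\frac{\sqrt{\cI}}{n}.
\]
The incremental method satisfies the same bound with $\theta=K\mu^2/k$. Moreover $\cG(\RR)\le C\sqrt{\cI}/n$.
\end{theorem}
\paragraph{Proof of Theorem~\ref{thm:upper}}
Relabel the indices in each column by an independent uniform permutation. This does not change $\gen$, because the data are i.i.d. The column orders in all $p$ phases are now independent and uniform.

Fix an index $i$, and suppose its column belongs to the $j$th batch of a row, where $j\in[k]$. Condition on the data and on the orders of all other columns. The column of $i$ is used exactly at the times $j,j+k,j+2k,\dots$. Cut the run just before each of these steps. The part before the first cut does not involve the column. Each later segment has length $k$, except the last, which has length $k-j+1$.

Within a segment the column contributes one example, at the first step only. Changing that example shifts the step by at most $2\mu\le2$. By Lemma~\ref{lem:smooth}, the transition across a segment of length $k'$ changes by $1+\chi^2\le e^{C\mu^2/k'}$.

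A visit to a row starts at most $\nu$ consecutive segments, which use the same example of the column. Merge them into one transition, and put $\theta_j\triangleq\mu^2/(k-j+1)\le1$. By (F2), the merged transitions satisfy the hypothesis of Lemma~\ref{lem:shuffle} with
\begin{equation}\label{eq:a}
a\le Ce^{C\theta}\theta,\qquad\text{except that}\quad a\le Ce^{C\theta}(\theta+\theta_j)\ \text{ for the very last one.}
\end{equation}
Apply that lemma to each phase, sum over the phases by (F2), and remove the conditioning on the other columns by (F1). This gives
\begin{equation}\label{eq:tv}
\TV\big(A_\cR(S),A_\cR(S^{(i)})\big)\le Ce^{C\theta}\Big(\sqrt{p\theta/B}+\sqrt{\theta_j}/B\Big).
\end{equation}
Since $p\nu\le2K$, we have $p\theta/B\le2K\mu^2/(kB)=2\cI/n^2$. The average of $\sqrt{\theta_j}/B$ over $j\in[k]$ is at most $2\mu/(B\sqrt k)\le2\sqrt{\cI}/n$. The first claim now follows from~\eqref{eq:stab}.

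The incremental method reads the rows of a fixed array cyclically. Fix a column and cut the run as above. Let $P$ be the law, under $S$, of the iterates at the cuts and at the end. For $i$ in the column let $P_i$ be this law under $S^{(i)}$, and let $\rho_i\triangleq dP_i/dP$. Different indices affect different segments, so $\E_P[\rho_i\rho_{i'}]=1$ for $i\ne i'$. Thus
\[
\chi^2\Big(\frac1B\sum_iP_i\,\Big\|\,P\Big)=\frac1{B^2}\sum_i\chi^2(P_i\|P).
\]
By (F2) the summands obey~\eqref{eq:a} with $\theta=K\mu^2/k$. Hence $\TV(\frac1B\sum_iP_i,P)$ is bounded by the right side of~\eqref{eq:tv} with $p=1$. Grouping the identity in~\eqref{eq:stab} by columns proves the second claim.

For $\RR$, write the order of one epoch as an array with $k=1$. Condition on which column contains $i$ and on all entries of the other columns. The column of $i$ is then in uniform order, and Lemma~\ref{lem:shuffle} applies with $a_j=e^{4\mu^2}-1$. By convexity each epoch contributes at most $C\mu^2m/n$ to $d_H^2$. The total is $CK\mu^2m/n=C\cI/n^2$.\qedwhite

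\medskip
No balanced schedule improves on this rate.

\begin{theorem}[Generalization Error Lower Bound---All Schedules]\label{thm:all}
Every balanced schedule satisfies $\cG(\cR)\ge c\min\{1,\sqrt{\cI}/n\}$.
\end{theorem}
We prove Theorem~\ref{thm:all} in Appendix~\ref{app:all}. For $\cI\le n^2$, both of our lower bounds use losses with range $M=\Theta(L\sigma\sqrt T)$. At this scale the optimal error $M\sqrt{\cI}/n$ is $\Theta(L^2\eta T/n)$, which is the convex rate of~\cite{nkk}. Noise thus extends that rate to nonconvex losses, provided that the schedule is random enough.

\section{Schedules with Low Entropy}
Define
\[
\bar k\triangleq\max\Big\{1,\frac1{\eta\beta},\frac{\Lambda^4\sigma^2}{\eta^2L^2},\frac{\Lambda^4}{m}\Big\}\le\Lambda^4k_* .
\]

\begin{theorem}[Generalization Error Lower Bound---Low Entropy]\label{thm:low}
For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds. Let $\cR\in\mathcal A(h)$ and suppose that
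\begin{equation}\label{eq:hyp}
h+n\Lambda\le c_\delta\,\frac{\cI}{m\bar k}.
\end{equation}
Then there is a problem in $\mathcal{NC}^{L,M}_\beta$, with $M=\Theta_\delta(L\sigma\sqrt T)$ and dimension $mT+O_\delta(T^3)$ at most, on which
\begin{align*}
\E R_S(A_\cR(S))&\le\delta M, & \E R(A_\cR(S))&\ge(1-\delta)M,\\
\E R_S(A_\RR(S))&\le\delta M, & \E R(A_\RR(S))&\le\delta M .
\end{align*}
\end{theorem}
The proof appears in Appendix~\ref{app:low}. The loss reads the current time from the norm of the accumulated noise. It assigns a block of coordinates to each window of about $\bar k$ steps, and the examples used in that window write random codewords into the block. The block is contracted before its window and expanded afterwards, so it retains only about one window's worth of noise. The rates decay like the reciprocal of the distance to the window, which lets all blocks share one Lipschitz budget. If the schedule has few likely realizations, most of the training set can be decoded from the final iterate.

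\paragraph{Proof of Theorem~\ref{thm:main}}
Part (ii) is Theorem~\ref{thm:low} with $\delta=0.005$; under the additional condition, $\bar k=k_*$. The lower bound in (i) is Theorem~\ref{thm:all}.

For the upper bounds, suppose first that $n/m\le c_0k_*$. Then $\cR_{n/m,1}$ is deterministic and has $\theta\le1$, so Theorem~\ref{thm:upper} gives both (i) and (iii). Otherwise let $k$ be the largest power of two not exceeding $\max\{1,c_0k_*\}$. It divides $n/m$, and $k\ge c_0k_*/2$. For $s>0$ take $\nu=\min\{K,\lceil sk_*/\mu^2\rceil\}$, so that $\theta\le2s/c_0+1$. Since $K\mu^2/k_*=H_*/n$, the schedule is deterministic if $H_*\le sn$. In all cases its entropy is at most $(H_*/s)\log n$, by~\eqref{eq:entropy}.

The choice $s=1$ proves (i). For (iii) take $s=a\log n$, with $a=a(\gamma)$ so small that the factor $e^{C\theta}$ in Theorem~\ref{thm:upper} is $O(n^{\gamma/2})$, and set $C_\gamma=2/a$. If the schedule is not deterministic, then $n\log n<H_*/a$. The hypothesis then gives $h\ge H_*/a$, which bounds its entropy.\qedwhite

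\begin{corollary}[Number of Safe Epochs]\label{cor}
Let $\eta\beta=1$, $\eta L=m\sigma$, $m\le n^{1/3}$ and $K\le n$. Then $\cG(\RR)=\Theta(\min\{1,\sqrt{Km/n}\})$. In contrast, single shuffling and every deterministic balanced schedule have $\cG(\cR)\ge0.99$ as soon as
\[
K\ge C\max\{\log n,\ (\log n)^5/m\}.
\]
\end{corollary}
\paragraph{Proof of Corollary~\ref{cor}}
Here $\mu=1$ and $T\ge m^2$, as Assumption~\ref{ass} requires. Also $\cI=mnK$, $\Lambda\le3\log n$ and $\bar k=\max\{1,\Lambda^4/m\}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:all}, and Theorem~\ref{thm:low} with $h=n\log n$.\qedwhite

\begin{remark}[Randomness versus Batch Size]
The optimal rate $\sqrt{\cI}/n$ does not depend on $m$, while $H_*$ is proportional to $1/m$. Larger batches can therefore replace randomness, at a high cost. Let $k_*=1$ and train until $\sqrt{\cI}/n=\varepsilon$. By Theorem~\ref{thm:main}(ii), a deterministic schedule avoids complete overfitting only if $m\ge c\varepsilon^2n/\Lambda^5$.
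\end{remark}

\begin{remark}[Order of Quantifiers]
The problem in Theorem~\ref{thm:low} depends on the law of $\cR$, but not on its realization. Such dependence is unavoidable. Reshuffling is a mixture of deterministic schedules, so on any fixed problem one of them has test loss at most that of reshuffling. The theorem shows that no deterministic schedule achieves this on all problems.
\end{remark}

\section{Conclusion}
For noisy mini-batch gradient descent on bounded, Lipschitz and smooth losses, the entropy available to the schedule determines the minimax generalization error outside a polylogarithmic window. Once $H_*$ exceeds $n$, schedules well below entropy $H_*$ all overfit, and suitable schedules slightly above it are optimal. Three questions remain open. The first is to remove the remaining logarithmic factors. The second is whether a separation holds without injected noise, which our proofs require. The third concerns efficiently computable losses: ours searches over all likely schedules and data-sets, so pseudorandom schedules may suffice for such losses.

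\appendix
\section{Proof of Lemma~\ref{lem:smooth} (Smoothing)}\label{app:smooth}
By the definition of $k_*$, one of the following two cases holds.

\paragraph{Case 1.} $k=1$ or $\beta k\le1$. Let $X$ be the chain with $v=0$, and set $Y_{t+1}\triangleq X_{t+1}+(1-t/k)v$ for $1\le t\le k$. Then $Y_{k+1}$ has density $p_0$. Moreover $Y_2=x+v-v/k+\xi_1$, and for $t\ge2$,
\[
Y_{t+1}=Y_t+b_t(Y_t)+\big[b_t(X_t)-b_t(Y_t)-v/k\big]+\xi_t .
\]
The bracket is a function of $Y_t$ with norm at most $2\|v\|/k$. Comparing $Y$ with the chain that defines $p_v$, (F3) gives $\chi^2(p_v\|p_0)\le e^{4\|v\|^2/k}-1\le C\|v\|^2/k$.

\paragraph{Case 2.} $L^2k\le c_0$. For bounded measurable $g$ define
\[
\Gamma_jg(y)\triangleq\E\, g(y+\sqrt j\,\xi),\qquad N_jg\triangleq(\Gamma_j|g|^{4/3})^{3/4}.
\]
Then $N_iN_jg=N_{i+j}g$. For a standard normal $G$ and $0\le a\le2$ we have $\|e^{aG-a^2/2}-1\|_4\le C_1a$, with $C_1\ge1$ absolute. H\"older's inequality therefore gives, for $j\ge1$ and $\|v\|\le2$,
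\begin{equation}\label{eq:heat}
|\Gamma_jg(y+v)-\Gamma_jg(y)|\le C_1\|v\|\,j^{-1/2}N_jg(y).
\end{equation}
Take $c_0=(8C_1)^{-2}$. Let $u_j(y)$ be the expectation of $g(X_{k+1})$ when the chain is started from $X_{k-j+2}\sim\mathcal N(y,I)$. For $j<k$ put $e_j(y)\triangleq u_j(y+b_{k-j+1}(y))-u_j(y)$. Then $u_1=\Gamma_1g$ and $u_{j+1}=\Gamma_1(u_j+e_j)$, so
\begin{equation}\label{eq:duhamel}
u_j=\Gamma_jg+\sum_{i=1}^{j-1}\Gamma_{j-i}e_i .
\end{equation}
We claim that for all $j\le k$, all $y$ and all $\|v\|\le2$,
\begin{equation}\label{eq:claim}
|u_j(y+v)-u_j(y)|\le2C_1\|v\|\,j^{-1/2}N_jg(y).
\end{equation}
Suppose this holds for all $i<j$. As $L\le1$, it gives $|e_i|\le2C_1L\,i^{-1/2}N_ig$. Applying~\eqref{eq:heat} to each term of~\eqref{eq:duhamel} bounds the left side of~\eqref{eq:claim} by
\[
C_1\|v\|N_jg(y)\Big[j^{-1/2}+2C_1L\sum_{i=1}^{j-1}\frac1{\sqrt{i(j-i)}}\Big].
\]
The sum is at most $4$, and $8C_1L\le k^{-1/2}\le j^{-1/2}$. This proves the claim.

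Let $\phi$ be the density of $\mathcal N(x,kI)$. Since $\int gp_v=u_k(x+v)$ and $N_kg(x)=\|g\|_{L^{4/3}(\phi)}$, duality turns~\eqref{eq:claim} into $\|(p_v-p_0)/\phi\|_{L^4(\phi)}\le2C_1\|v\|/\sqrt k$. By Cauchy--Schwarz, and by (F3) applied to the chain without drift,
\[
\chi^2(p_v\|p_0)=\int\phi\Big(\frac{p_v-p_0}{\phi}\Big)^2\frac{\phi}{p_0}
\le\frac{4C_1^2\|v\|^2}{k}\Big(\int\frac{\phi^3}{p_0^2}\Big)^{1/2}
\le\frac{4C_1^2\|v\|^2}{k}\,e^{3kL^2/2}.
\]
Since $kL^2\le1$, the proof is complete.\qedwhite

\section{Proof of Theorem~\ref{thm:all} (Lower Bound---All Schedules)}\label{app:all}
By decreasing $L$ we may assume $\sqrt{\cI}\le n$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Take $\cD$ uniform on $[2n]$, $w\in\mathbb R^{2n}$, $M=L\sqrt T$ and
\[
f(w,z)\triangleq M\,\bar\Phi(w^z/\sqrt T).
\]
This loss is $L$-Lipschitz, and its smoothness constant is at most $L/\sqrt T\le\beta$.

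Let $W_t\triangleq\sum_{s<t}\xi_s$. Each use of an example $z$ adds $\mu\varphi(w_t^z/\sqrt T)\in[0,\mu]$ to coordinate $z$. Hence
\[
\Delta_z\triangleq\bar\Phi(W^z_{T+1}/\sqrt T)-\bar\Phi(w^z_{T+1}/\sqrt T)
\]
is nonnegative, and vanishes if $z\notin S$. As $W$ is independent of $S$,
\[
\frac{\gen}{M}=\E\Big[\frac1n\sum_{i=1}^n\Delta_{z_i}-\frac1{2n}\sum_{z=1}^{2n}\Delta_z\Big]\ge\frac1{2n}\sum_{i=1}^n\E\Delta_{z_i}.
\]
With probability at least $1/2$, the example $z_i$ occurs only once in $S$. Given $S$, Kolmogorov's inequality shows that $\max_t|W_t^{z_i}|\le2\sqrt T$ with probability at least $3/4$. On both events the total drift of this coordinate is at most $\mu K=\sqrt{T\cI}/n\le\sqrt T$, so the coordinate stays in $[-3\sqrt T,3\sqrt T]$. Its total drift is therefore at least $\varphi(3)\mu K$, and $\Delta_{z_i}\ge\varphi(3)^2\sqrt{\cI}/n$. Thus $\gen/M\ge\frac3{16}\varphi(3)^2\sqrt{\cI}/n$.\qedwhite

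\section{Proof of Theorem~\ref{thm:low} (Lower Bound---Low Entropy)}\label{app:low}
In this appendix constants may depend on $\delta$. It suffices to take $\delta\le1/25$ and prove the four inequalities with $25\delta$ in place of $\delta$. It also suffices to construct a loss that is $CL$-Lipschitz and $C\beta$-smooth. Indeed, replacing $(L,\beta)$ by $(L/C,\beta/C)$ preserves Assumption~\ref{ass} and changes $\cI/\bar k$ by at most a constant factor.

Set $k\triangleq\lceil\bar k\rceil$ and $r\triangleq\lceil m\mu^2\rceil=\lceil L^2/m\rceil\le m$. The definition of $\bar k$, and~\eqref{eq:hyp} together with $\cI/m\le nK\le nT$, give for small $c_\delta$
\begin{equation}\label{eq:sizes}
\frac{r\Lambda^4}{k}\le2L^2,\qquad k\Lambda\le\delta T .
\end{equation}
Let $T_0\triangleq k\lfloor(1-\delta)T/k\rfloor$, so that $(1-2\delta)T\le T_0\le(1-\delta)T$. Split $[T_0]$ into consecutive windows $I_u$ of length $k$. Each window has a block $x^u\in\mathbb R^r$, and $x=(x^u)_u$ has dimension $N\triangleq rT_0/k\le mT$.

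Let $\cD$ be uniform on $[U]$, with $U\triangleq\lceil n^2/\delta\rceil$. The entries of $S$ are then distinct with probability at least $1-\delta$. For $t\in[T_0]$ and $z\in[U]$ draw independent uniform codewords $v(t,z)\in\{\pm r^{-1/2}\}^r$. We fix the codewords at the end of the proof.

A variable $X$ has \emph{proxy} $s$ if $\E e^{aX}\le e^{a^2s/2}$ for all real $a$. We use Bernstein's inequality in the following form~\cite[Sections 2.7--2.8]{vershynin}. Let $Z_1,\dots,Z_N$ be independent, each a product of two possibly dependent variables whose proxies have product at most $b^2$. Then
\begin{equation}\label{eq:bern}
\P\Big(\Big|\sum_l(Z_l-\E Z_l)\Big|>s\Big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{Nb^2},\frac sb\Big\}\Big).
\end{equation}

\subsection{Recording the Batches with a Time-Dependent Loss}
For $0\le t\le T$ define
\[
s_{u,t}\triangleq1+\frac{\operatorname{dist}(t,I_u)}{k},\qquad
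a_{u,t}\triangleq\max\Big\{\frac1{s_{u,t}},\frac1{\sqrt{\Lambda s_{u,t}}}\Big\},
\]
and for $t\ge1$ let $\lambda_{u,t}\triangleq1-a_{u,t-1}/a_{u,t}$. Then $a_{u,t}=1$ for $t\in I_u$, and
\begin{equation}\label{eq:weights}
\frac1{\Lambda s_{u,t}}\le a_{u,t}^2\le\frac1{s_{u,t}},\qquad
\sum_{t=1}^Ta_{u,t}^2\le5k,\qquad
|\lambda_{u,t}|\le\frac2{ks_{u,t}},\qquad
\sum_u\frac1{s_{u,t}}\le C\Lambda .
\end{equation}
The first bound is immediate. For the second, comparison with an integral bounds the sum by $k+2k+2k\Lambda^{-1}\log(1+T/k)$. For the third, $s_{u,t-1}$ and $s_{u,t}$ are at least $1$ and differ by at most $1/k$. The larger is thus at most $1+2/(ks_{u,t})$ times the smaller, and the same holds for $a_{u,t-1}$ and $a_{u,t}$. The fourth is a harmonic sum.

Consider the time-dependent loss
\[
q_t(x,z)\triangleq Q_t(x)-L\sum_u\mathbf 1_{t\in I_u}\langle v(t,z),x^u\rangle,\qquad
Q_t(x)\triangleq\frac12\sum_u\lambda_{u,t}\|x^u\|^2,
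\]
where the linear term is absent for $t>T_0$. Let $x_t$ be the \emph{ideal run}, namely~\eqref{eq:alg} with $q_t$ in place of $f$ at step $t$. Multiplying the update of block $u$ by $a_{u,t}$ and telescoping yields
\begin{equation}\label{eq:ideal}
a_{u,t}\,x^u_{t+1}=\sum_{s\le t}a_{u,s}\xi^u_s+\mu\sum_{s\in I_u,\ s\le t}\ \sum_{i\in J_s}v(s,z_i).
\end{equation}

Fix a data-set $S$ with distinct entries and any realization $J$ of a schedule. Over the noise and the codewords, the $N$ coordinates of~\eqref{eq:ideal} are independent, with proxy $5k+\mu^2mk/r\le6k$. Their variances do not depend on $(S,J)$, so neither does $\bar Q_t\triangleq\E Q_t(x_t)$. We claim that there is a constant $C_2\ge1$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\|\nabla Q_t(x_t)\|\le C_2L,\qquad|q_t(x_t,z_i)-\bar Q_t|\le C_2L\sqrt T\qquad\text{for all }t\le T,\ i\in J_t .
\end{equation}
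This follows from three estimates, each failing with probability at most $\delta/3$.

First, by~\eqref{eq:weights} the coordinates of $x^u_t$ have proxy $12k\Lambda s_{u,t}$. A union bound over $NT\le(nT)^2$ variables shows that their squares are all at most $Ck\Lambda^2s_{u,t}$. By~\eqref{eq:weights} and~\eqref{eq:sizes},
\[
\|\nabla Q_t(x_t)\|^2=\sum_u\lambda_{u,t}^2\|x_t^u\|^2\le\frac{Cr\Lambda^2}{k}\sum_u\frac1{s_{u,t}}\le\frac{Cr\Lambda^3}{k}\le CL^2 .
\]
Second, $Q_t(x_t)$ is a sum to which~\eqref{eq:bern} applies with $b=C\Lambda$, because $|\lambda_{u,t}|\,k\Lambda s_{u,t}\le2\Lambda$. A union bound over $t$ gives
\[
|Q_t(x_t)-\bar Q_t|\le C\Lambda^2\sqrt N\le CL\sqrt T .
\]
Third, let $t\in I_u$. Then $a_{u,t-1}\ge1/2$, and the unit vector $v(t,z_i)$ is independent of $x_t$. Hence $\langle v(t,z_i),x_t^u\rangle$ has proxy $24k$. A union bound over the $mT_0$ pairs $(t,i)$ bounds all these inner products in absolute value by $C\sqrt{k\Lambda}\le C\sqrt T$. This proves~\eqref{eq:good}.

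\subsection{Decoding the Final Iterate}
For a pair $(S,J)$ as above define its \emph{message} and the message's \emph{signal} by
\[
E\triangleq\{(t,z_i):t\le T_0,\ i\in J_t\},\qquad X^u(E)\triangleq\mu\sum_{(t,z)\in E,\ t\in I_u}v(t,z).
\]
Note that $|E|=mT_0$. Let $\cL$ be an ordered list of all pairs $(S',J')$ such that $S'\in[U]^n$ has distinct entries and $\P(\cR=J')\ge e^{-h/\delta}$. We write $E'$ for the message of $(S',J')$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:list}
\log|\cL|\le n\log U+h/\delta\le Cc_\delta\,\mu^2mT/k .
\end{equation}
For $x\in\mathbb R^N$, the \emph{score} of $(S',J')$ at $x$ is
\[
\frac1{\mu^2mT_0}\sum_u\big\langle a_{u,T}\,x^u,\,X^u(E')\big\rangle .
\]
If no pair in $\cL$ has score at least $1-\delta$, set $\ell(x,z)\triangleq0$ for all $z$. Otherwise take the first such pair and set $\ell(x,z)\triangleq\mathbf 1_{z\notin S'}$.

We evaluate $\ell$ at $\hat x\triangleq x_{T+1}+\sqrt T\,G$, where $G\sim\mathcal N(0,I)$ is independent of everything else. This extra noise will allow us to smooth $\ell$. Fix $(S,J)$ with distinct entries, and let $E$ be its message. Since $\operatorname{dist}(T,I_u)\ge\delta T$, we have $Ta_{u,T}^2\le k/\delta$. By~\eqref{eq:ideal}, $a_{u,T}\hat x^u$ equals $X^u(E)$ plus independent Gaussian noise of variance at most $5k+k/\delta$ per coordinate.

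The sum in the score thus has mean $\mu^2|E\cap E'|$. It consists of $N$ independent products, whose factors have proxies $Ck$ and $\mu^2mk/r\le k$. In~\eqref{eq:bern} we may therefore take $b\le Ck$ and $Nb^2\le Ck\mu^2mT_0$. This gives
\[
\P\Big(\Big|\text{score}-\frac{|E\cap E'|}{mT_0}\Big|>\delta\Big)\le2\exp(-c\mu^2mT/k).
\]
By~\eqref{eq:hyp} we have $\mu^2mT/k\ge1/(2c_\delta)$. Together with~\eqref{eq:list} this shows, for small $c_\delta$, that with probability at least $1-\delta$
\begin{equation}\label{eq:scores}
\text{every pair in $\cL$ has score at $\hat x$ within $\delta$ of }\frac{|E\cap E'|}{mT_0}.
\end{equation}

\paragraph{The schedule $\cR$.}
The negative log-probability of the realization of $\cR$ has mean at most $h$. By Markov's inequality it is at most $h/\delta$ with probability at least $1-\delta$. So with probability at least $1-3\delta$, the true pair belongs to $\cL$ and~\eqref{eq:scores} holds. The true pair then has score at least $1-\delta$, so some pair $(S',J')$ is selected, and it satisfies
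\[
|E\cap E'|\ge(1-2\delta)mT_0\ge(1-4\delta)nK .
\]
By balance each example occurs in at most $K$ elements of $E$. Hence $S'$ contains at least $(1-4\delta)n$ of the training examples, and
\begin{equation}\label{eq:overfit}
\frac1n\sum_{i=1}^n\ell(\hat x,z_i)\le4\delta,\qquad\E_{z\sim\cD}\,\ell(\hat x,z)=1-\frac nU\ge1-\delta .
\end{equation}

\paragraph{Random reshuffling.}
Fix $S$ with distinct entries and a pair in $\cL$. In one epoch, $j$ given examples fall into prescribed batches with probability at most $m^j(n-j)!/n!\le(em/n)^j$, and no example falls into two batches. Epochs are independent, so $\P(F\subseteq E)\le(e/4)^{|F|}$ for every $F\subseteq E'$. Summing over $F$ gives $\E\,2^{|E\cap E'|}\le(1+e/4)^{mT_0}$. Therefore
\[
\P\big(|E\cap E'|\ge0.9\,mT_0\big)\le\big(2^{-0.9}(1+e/4)\big)^{mT_0}\le e^{-mT_0/10}.
\]
By~\eqref{eq:list} and $\mu^2/k\le1$, this occurs for some pair in $\cL$ with probability at most $\delta$. Outside that event, \eqref{eq:scores} bounds all scores by $0.9+\delta<1-\delta$. Thus, with probability at least $1-3\delta$,
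\begin{equation}\label{eq:rr}
\ell(\hat x,z)=0\quad\text{for all }z .
\end{equation}

\subsection{A Single Bounded, Lipschitz and Smooth Loss}
It remains to reproduce the ideal run with one loss from the class.

\paragraph{Lipschitz continuity.}
For a positive semidefinite matrix $D$, consider the Huber-type function
\[
x\mapsto\min_y\Big\{\tfrac12y^{\mathsf T}Dy+C_2L\|x-y\|\Big\}.
\]
As an infimal convolution of convex functions, it is $C_2L$-Lipschitz and $\|D\|$-smooth. If $\|Dx\|\le C_2L$ then $y=x$ is a minimizer, so its value and gradient at $x$ are those of $\frac12x^{\mathsf T}Dx$.

Split $Q_t$ into its positive and negative diagonal parts and apply this modification to each. This turns $q_t$ into a loss $\tilde q_t$ that is $CL$-Lipschitz, with smoothness constant at most $4/k\le4\beta$. The losses $\tilde q_t$ and $q_t$ have the same value and gradient wherever $\|\nabla Q_t\|\le C_2L$.

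\paragraph{Boundedness.}
Let $M\triangleq4C_2L\sqrt T$. Fix a smooth $\psi:\mathbb R\to[0,1]$, constant outside a compact interval on each side, with $\psi(s)=\frac12+s$ for $|s|\le\frac14$. Define
\[
F_t(x,z)\triangleq M\psi\Big(\frac{\tilde q_t(x,z)-\bar Q_t}{M}\Big)\quad(t\le T),\qquad
F_{T+1}(x,z)\triangleq M\,\E_G\,\ell(x+\sqrt T\,G,z).
\]
For $t\le T$, the function $F_t$ is $CL$-Lipschitz and $C(\beta+L^2/M)$-smooth. Differentiating the Gaussian density shows that $F_{T+1}$ is $(M/\sqrt T)$-Lipschitz and $(2M/T)$-smooth. Since $L/\sqrt T\le\beta$, every $F_t$ is $CL$-Lipschitz and $C\beta$-smooth, with values in $[0,M]$. On the event~\eqref{eq:good} we have $\nabla F_t(x_t,z_i)=\nabla q_t(x_t,z_i)$ for all $t\le T$ and $i\in J_t$.

\paragraph{Removing the dependence on time.}
Add coordinates $y\in\mathbb R^{d_0}$, where $d_0\triangleq\lceil32T^3/\delta\rceil$, and let $\tau(y)\triangleq1+\|y\|^2/d_0$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac13,\frac13]$ and has compact support in $(-\frac12,\frac12)$. Our loss is
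\[
f\big((x,y),z\big)\triangleq\sum_{t=1}^{T+1}\zeta\big(\tau(y)-t\big)\,F_t(x,z).
\]
Near any point at most one term is nonzero, so $0\le f\le M$. On the supports of the terms, $\|\nabla\tau\|\le3\sqrt{T/d_0}$ and $\|\nabla^2\tau\|=2/d_0$. Each factor $\zeta(\tau(y)-t)$ is thus $(C/\sqrt T)$-Lipschitz and $(C/T)$-smooth. By the product rule, $f$ has Lipschitz constant at most $C(L+M/\sqrt T)\le CL$ and smoothness constant at most $C(\beta+L/\sqrt T+M/T)\le C\beta$.

Let $y_t$ be the sum of the first $t-1$ noise vectors in the new coordinates. Then $\tau(y_1)=1$, and $\tau(y_t)$ has mean $t$ and variance at most $2T^2/d_0$. By Chebyshev's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:clock}
|\tau(y_t)-t|\le\tfrac14\qquad\text{for all }t\le T+1 .
\end{equation}
On this event $f((x,y),z)=F_t(x,z)$ for all $y$ near $y_t$, so the gradient in $y$ vanishes there. If both~\eqref{eq:good} and~\eqref{eq:clock} hold, induction on $t$ shows that the iterates of~\eqref{eq:alg} on $f$ are exactly $w_t=(x_t,y_t)$. In particular,
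\[
f(w_{T+1},z)=M\,\E_G\,\ell(\hat x,z)\qquad\text{for all }z .
\]

\paragraph{Fixing the codewords.}
For either schedule, the events used above all hold with probability at least $1-5\delta$. Averaging also over the codewords, \eqref{eq:overfit} and~\eqref{eq:rr} give
\[
\E R_S(A_\cR(S))+\big(M-\E R(A_\cR(S))\big)+\E R_S(A_\RR(S))+\E R(A_\RR(S))\le(9+6+5+5)\,\delta M .
\]
Some choice of the codewords satisfies the same inequality. The four terms are nonnegative, so each is at most $25\delta M$. The dimension is $N+d_0\le mT+O_\delta(T^3)$, which completes the proof.\qedwhite

\end{document}
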